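\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\Ov}{\mathsf{O}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\ind}{\mathbf{1}}
\title{Sharp Bias Bounds for the Action Candidate Based\\ Clipped Double Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Action candidate based clipped Double Q-learning estimates the largest of $N$ action values from a shortlist of $K$ candidates. Jiang, Xie and Yang proved that its underestimation is monotone in $K$. Their theorem does not give the size of the bias, and together with the sharp bounds for the single and double estimators it guarantees only a bias of order $\sigma\sqrt N$, where $\sigma^2$ bounds the variance of the estimates. In this paper, we determine the worst-case bias in both directions for every $K$. The underestimation is $\sigma\sqrt{K/2}$ within $2\sigma$, whatever $N$ is. The overestimation is $\sigma[(N-K)^{1/4}+\min\{\sqrt N,N/K\}e^{-K^2/N}]$ within absolute constant factors. Consequently, the best fixed number of candidates is asymptotically $\frac12\sqrt{N\ln N}$, and its worst-case bias is asymptotically $\frac\sigma2(N\ln N)^{1/4}$. When all actions share one error distribution, we identify the worst-case underestimation exactly. Finally, we give a data-dependent choice of $K$ with bias at most $1.6\,\sigma N^{1/4}$, and prove that no estimator built from the same two sets of estimates has a smaller order.
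\end{abstract}

\section{Introduction}
Value-based reinforcement learning repeatedly estimates the largest of several expected action values. Q-learning \citep{watkins} takes the largest estimate, which is too high on average \citep{thrun}. Double Q-learning \citep{hasselt10} selects an action with one set of estimates and evaluates it with another, which is too low on average. Clipped Double Q-learning \citep{fujimoto} lowers this value further.

Several methods aim between these extremes. Maxmin Q-learning \citep{lan} maximizes the smallest of several estimates of each action. HAVER \citep{nguyen} averages the plausibly best actions and has mean squared error bounds under sub-Gaussian noise. \citet{li} shortlist actions with one Q-function and report the largest shortlisted value of the other. The action candidate based clipped double estimator (AC-CDE) of \citet{jiang21} shortlists $K$ actions with one set of estimates, selects among them with the other set, and evaluates the selection with the first. The main theorem of that paper states that the expected value of AC-CDE is nonincreasing in $K$, and is therefore at least that of the clipped double estimator. The extended version \citep{jiang22} adds a variance comparison, a lower bound on the bias for identically distributed actions, and an empirically tested rule for adapting $K$.

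The size of the bias is understood for the single and double estimators. \citet{hasselt13} bounded the former by the inequality of \citet{aven} and conjectured a similar bound for the latter. Recently, \citet{viakhirev} found the sharp constant for both under independent noise. With $N$ actions and variances at most $\sigma^2$, both have worst-case bias of order $\sigma\sqrt N$. Monotonicity passes an $O(\sigma\sqrt N)$ bound on to AC-CDE. To our knowledge this is the best available guarantee under a variance bound, and it leaves open whether any $K$ improves on the two extremes.

In this paper, we replace monotonicity by matching upper and lower bounds for every $K$. Specifically, we first show that $K$ candidates underestimate as if there were only $K$ actions (Theorem~\ref{t:under}). Then, we show that the overestimation drops from order $\sqrt N$ to order $N^{1/4}$ soon after $K$ passes $\sqrt N$ (Theorem~\ref{t:over}). These two results locate the best fixed $K$ and give its bias with the sharp constant (Theorem~\ref{t:best}). Furthermore, we obtain exact worst cases under a common error distribution (Theorem~\ref{t:common}). Finally, we remove the remaining logarithmic factor by choosing $K$ from the data, and prove a matching lower bound (Theorem~\ref{t:adapt}). Table~\ref{tab} summarizes the comparison.

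\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Estimator & Worst-case absolute bias$/\sigma$ & Source\\
\midrule
Single, double & $\Theta(\sqrt N)$ & earlier work\\
AC-CDE, any $K$ & $O(\sqrt N)$ & earlier work combined\\
AC-CDE, best fixed $K$ & $(\frac12+o(1))(N\ln N)^{1/4}$ & Theorem~\ref{t:best}\\
AC-CDE, adaptive $K$ & at most $1.6N^{1/4}$ & Theorem~\ref{t:adapt}\\
Any function of the two sets & at least $0.2N^{1/4}-1$ & Theorem~\ref{t:adapt}\\
\bottomrule
\end{tabular}
\caption{Bias with $N$ actions and two independent estimates per action, of variance at most $\sigma^2$.}
\label{tab}
\end{table}

\section{Background}
Consider a Markov decision process with $N\ge2$ actions, discount factor $\gamma$ and optimal action value function $Q^*$. After a transition with reward $r$ to the state $s'$, the ideal target is $r+\gamma\max_aQ^*(s',a)$.

\paragraph{Action candidate based clipped Double Q-learning.}
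The algorithm of \citet{jiang21} stores two Q-functions. To update $Q^A$, it finds the maximizer $a_K^*$ of $Q^A(s',\cdot)$ among the $K$ actions with the largest $Q^B(s',\cdot)$, and uses the target
\begin{equation}\label{e:target}
y=r+\gamma\min\Big\{Q^B(s',a_K^*),\ \max_aQ^A(s',a)\Big\}.
\end{equation}
The case $K=N$ is clipped Double Q-learning.

\paragraph{Expected maximum of independent errors.}
We use Theorem~3 of \citet{viakhirev}: if $Z_1,\dots,Z_m$ are independent with mean zero and finite variances, then
\begin{equation}\label{e:vbm}
\E\big[\max_iZ_i\big]\le\sqrt{\frac{m-1}{2m}\sum_i\operatorname{Var}[Z_i]}.
\end{equation}

\section{Estimating the Maximum Expected Value}
\subsection{Revisiting the Action Candidate Based Estimator}
We wish to estimate $\mu^*=\max_i\mu_i$, where $\mu_1,\dots,\mu_N$ are the means of $N$ independent random variables. The samples of variable $i$ are split into two equal halves with averages $A_i=\hat\mu_i^A$ and $B_i=\hat\mu_i^B$. Accordingly, for $\sigma>0$, let $\mathcal P$ be the class of instances in which
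\begin{quote}
the $2N$ estimates are independent, and for each $i$ the estimates $A_i$ and $B_i$ have the same law, with mean $\mu_i$ and variance at most $\sigma^2$.
\end{quote}
The laws of different actions may be unrelated. Ties are broken at random: each estimate carries an independent uniform tag in $[0,1]$, and among equal values the smaller tag ranks higher.

Let $\M_K$ be the set of indices of the $K$ largest $B_i$, and let $a_K^*$ maximize $A_i$ over $\M_K$. AC-CDE is
\begin{equation}
\hat\mu_K^*=\min\{B_{a_K^*},C\},\qquad C=\max_i\{\omega A_i+(1-\omega)B_i\}.
\end{equation}
For $\omega=\frac12$, the clip $C$ is the single estimator, as in Theorem~1 of \citet{jiang21}. For $\omega=1$, it is the clip in Eq.~\eqref{e:target}. All our results hold for both values. The clipped double estimator is $\hat\mu_N^*$.

The index $a_{K+1}^*$ is either $a_K^*$ or the new candidate, so
\begin{equation}\label{e:mono}
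B_{a_{K+1}^*}\le B_{a_K^*}\quad\text{and}\quad\hat\mu_{K+1}^*\le\hat\mu_K^*.
\end{equation}
This is the monotonicity of \citet{jiang21}. We study the worst-case underestimation and overestimation,
\[
\Un_K=\sup_{\mathcal P}\big(\mu^*-\E[\hat\mu_K^*]\big),\qquad
\Ov_K=\sup_{\mathcal P}\big(\E[\hat\mu_K^*]-\mu^*\big).
\]

\subsection{Bias for Every Number of Candidates}
We first give the rate at which the underestimation decays.

\begin{theorem}\label{t:under}
For all $1\le K\le N$,
\[
\sigma\big(\sqrt{K/2}-2\big)\le\Un_K\le\sigma\big(\sqrt{K/2}+\tfrac32\big).
\]
\end{theorem}

Notably, $N$ does not appear, although the best action may well miss the shortlist. When it does, every candidate has a $B$-estimate at least as large as that of the best action, so little is lost. The proof is in Appendix~A.

The overestimation has a different shape. Since $\hat\mu_N^*$ is at most the double estimator, $\Ov_N=0$. The next theorem covers all other $K$.

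\begin{theorem}\label{t:over}
There are absolute constants $c_1,c_2>0$ such that, for all $1\le K<N$,
\[
c_1\sigma\,\Psi(N,K)\le\Ov_K\le c_2\sigma\,\Psi(N,K),\qquad
\Psi(N,K)=(N-K)^{1/4}+\min\Big\{\sqrt N,\frac NK\Big\}e^{-K^2/N}.
\]
\end{theorem}

Thus, up to $\sqrt N$ candidates leave the order of the overestimation unchanged, while $\sqrt{N\ln N}$ candidates reduce it to $N^{1/4}$. The factor $e^{-K^2/N}$ comes from the birthday problem: for $K$ well above $\sqrt N$, some action is likely to rank near the top in both sets. The proof is in Appendix~B.

Combining the two theorems resolves the trade-off.

\begin{theorem}\label{t:best}
As $N\to\infty$,
\[
\min_{1\le K\le N}\ \sup_{\mathcal P}\big|\E[\hat\mu_K^*]-\mu^*\big|=\Big(\frac12+o(1)\Big)\sigma(N\ln N)^{1/4},
\]
and every minimizer $K^*$ satisfies
\[
\frac{(K^*)^2}{N}=\frac14\ln N-\frac34\ln\ln N+O(1).
\]
\end{theorem}

In contrast, a constant $K$ or a constant fraction $K/N$ leaves a worst-case bias of order $\sigma\sqrt N$. The proof is also in Appendix~B. The lower bounds in Theorems~\ref{t:under}--\ref{t:best} use only constants and affine images of Poisson variables. These laws are infinitely divisible, so the three theorems remain true when the estimates are required to be sample averages with any prescribed number of samples per half.

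\subsection{Exact Worst Cases for a Common Error Distribution}
The examples behind Theorems~\ref{t:under} and~\ref{t:over} give different error laws to different actions. With a common error law, such as a Gaussian one, exact comparisons are possible. Label the actions so that $\mu_1=\mu^*$, and let $\mathcal S_K$ be the family of $K$-element sets of actions that contain action~1. Write $\hat\mu_{CDE}^*(S)$ for the clipped double estimator computed from the actions in $S$ alone.

\begin{theorem}\label{t:common}
Suppose that the $2N$ errors $A_i-\mu_i$ and $W_i=B_i-\mu_i$ are i.i.d.\ and have no atoms. Let $W_{(1)}\ge\dots\ge W_{(N)}$ be the ordered $W_i$. Then, for all $1\le K\le N$,
\begin{equation}\label{e:common}
\min_{S\in\mathcal S_K}\E[\hat\mu_{CDE}^*(S)]\le\E[\hat\mu_K^*]\le\E[B_{a_K^*}]\le\mu^*+\frac1K\sum_{j=1}^K\E[W_{(j)}].
\end{equation}
The last inequality is an equality when all means are equal. Moreover, for a fixed error law, the supremum of $\mu^*-\E[\hat\mu_K^*]$ over all mean vectors equals the corresponding supremum for the clipped double estimator with $K$ actions.
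\end{theorem}

\citet{jiang21} compare AC-CDE with the clipped double estimator on all $N$ actions. In the worst case, Theorem~\ref{t:common} replaces $N$ by $K$, with equality. For Gaussian errors of variance $\sigma^2$, we obtain in particular
\begin{equation}\label{e:gauss}
-\sigma\big(\sqrt{2\ln K}+\tfrac32\big)\le\E[\hat\mu_K^*]-\mu^*\le\sigma\sqrt{2\ln(N/K)}.
\end{equation}
Both statements are proved in Appendix~C.

\section{An Adaptive Number of Candidates for Double Q-learning}
A fixed $K$ must be large enough to make an overlap between the two rankings very likely, which causes the logarithm in Theorem~\ref{t:best}. We can instead stop at the first overlap:
\begin{enumerate}
\item Sort all $2N$ estimates together in decreasing order.
\item Read down the list, and stop as soon as some action has appeared twice.
\item Let $\hat K$ be the number of $B$-estimates read, and return $\hat\mu^*_{\hat K}$.
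\end{enumerate}
The rule has no parameter and does not use $\sigma$.

\begin{theorem}\label{t:adapt}
For every instance in $\mathcal P$,
\[
-\frac{\sigma}{\sqrt2}\le\E[\hat\mu_{\hat K}^*]-\mu^*\le1.6\,\sigma N^{1/4}.
\]
Conversely, let $T$ be any estimator computed from $(A_i,B_i)_{i\le N}$, possibly randomized and depending on $\sigma$, that is integrable on $\mathcal P$. Then
\[
\sup_{\mathcal P}\big|\E[T]-\mu^*\big|\ge\sigma\big(0.2N^{1/4}-1\big).
\]
\end{theorem}

The proof is in Appendix~D. The action selected by this rule maximizes $\min\{A_i,B_i\}$, so it is the action chosen by the Maxmin estimator of \citet{lan} with two sets. Our proof shows that the same two bias bounds hold for their estimator. Unlike the earlier lower bounds, the converse uses two-point laws. It concerns the whole class $\mathcal P$, and does not cover estimators that see several individual samples in each half.

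These results apply to the target in Eq.~\eqref{e:target} under a model of independent errors. If the entries $Q^A(s',\cdot)$ and $Q^B(s',\cdot)$ form an instance in $\mathcal P$ with means $Q^*(s',\cdot)$, the bias of the target is $\gamma$ times the bias of the estimator with $\omega=1$. With $\hat K$ candidates, it lies between $-\gamma\sigma/\sqrt2$ and $1.6\gamma\sigma N^{1/4}$. This is a statement about one target. We do not analyze the dependence between the Q-functions that develops during training.

\section{Conclusion}
In this paper, we strengthened the monotonicity theorem for AC-CDE to matching bounds on its bias for every number of candidates. About $\frac12\sqrt{N\ln N}$ candidates reduce the worst-case bias from order $\sigma\sqrt N$ to $(\frac12+o(1))\sigma(N\ln N)^{1/4}$, and no fixed number does better. Stopping at the first overlap attains the optimal order $\sigma N^{1/4}$. The sharp constants in Theorems~\ref{t:over} and~\ref{t:adapt} remain open.

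\clearpage
\section{Supplementary Material}
By scaling, we take $\sigma=1$. Unless an example is labeled otherwise, $\mu_1=\mu^*$. We write $x_+=\max\{x,0\}$, and $\lesssim$ for an inequality up to an absolute constant factor. For both values of $\omega$,
\begin{equation}\label{e:clip}
C\ge\max_i\min\{A_i,B_i\}.
\end{equation}
When an estimate is an affine function of a Poisson variable, we call that variable its \emph{count}.

\section{A. Proof of the Underestimation Bounds}
For a set $S$ of actions, let $a(S)$ maximize $A_i$ over $S$.

\begin{property}\label{p:under}
For every instance in $\mathcal P$,
\[
\mu^*-\E[\hat\mu_K^*]\le\max_{S\in\mathcal S_K}\E\big[\max_{i\in S}(A_i-\mu_i)\big]+\tfrac32.
\]
\end{property}

\begin{proof}
Let $S$ consist of action 1 and the indices of the $K-1$ largest of $B_2,\dots,B_N$, and put $I=a(S)$. If $1\in\M_K$, then $\M_K=S$ and $a_K^*=I$. Otherwise $B_{a_K^*}\ge B_1$. With Eq.~\eqref{e:clip}, this gives $\hat\mu_K^*\ge\min\{B_I,B_1,A_1\}$. Hence
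\[
\mu^*-\hat\mu_K^*\le(\mu^*-\mu_I)+(\mu_I-B_I)_++(\mu_1-B_1)_++(\mu_1-A_1)_+.
\]
A centered variable $Z$ of variance at most 1 has $\E[Z_+]=\frac12\E|Z|\le\frac12$. This bounds the expectations of the last two terms.

For the second term, fix all tags and all estimates except $B_i$. If $I=i$, raising $B_i$ changes neither $S$ nor $I$. So $\ind\{I=i\}$ is nondecreasing in $B_i$, whereas $(\mu_i-B_i)_+$ is nonincreasing. Their covariance is nonpositive, and thus $\E[(\mu_i-B_i)_+\ind\{I=i\}]\le\frac12P(I=i)$. The sum over $i$ is at most $\frac12$.

For the first term we argue as for the double estimator \citep[Lemma~1]{viakhirev}. Since $A_I\ge A_1$,
\[
\mu^*-\mu_I\le\max_{i\in S}(A_i-\mu_i)-(A_1-\mu_1).
\]
The set $S\in\mathcal S_K$ is independent of the $A$-estimates, so taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:under}]
The upper bound follows from Property~\ref{p:under} and Eq.~\eqref{e:vbm}.

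Constant estimates show that $\Un_K\ge0$, which gives the lower bound for $K\le8$. For $K\ge9$ we use a cascade of rare jumps. It resembles the extremal law of \citet{viakhirev}, but its nonconstant actions are Poisson and have equal variances. Put
\[
r=\sqrt K,\qquad m=K-1,\qquad\lambda_j=\frac1{2(j+r)}\quad(1\le j\le m).
\]
Action 0 is the constant 0. Action $j$ has the law of $(\Poi(\lambda_j)-1)/\sqrt{\lambda_j}+j\epsilon$. Its variance is 1, and its mean $-(1-\lambda_j)/\sqrt{\lambda_j}+j\epsilon$ is negative for small $\epsilon>0$. The remaining $N-K$ actions are constants below $-1/\sqrt{\lambda_m}$. Then $\mu^*=0$ and $\M_K=\{0,\dots,m\}$. So $a_K^*$ is independent of the $B$-estimates, and $\E[\hat\mu_K^*]\le\E[\mu_{a_K^*}]$.

We have $a_K^*=j$ whenever the $A$-count of $j$ is 1, the $A$-counts of all $l>j$ are 0, and those of all $l<j$ are at most 1. Moreover,
\[
\sum_{l=1}^mP(\Poi(\lambda_l)\ge2)\le\sum_{l=1}^m\frac{\lambda_l^2}2\le\frac1{8r},\qquad
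\sum_{l=j}^m\lambda_l\le\frac12\ln\frac{m+r}{j+r-1}.
\]
Hence $P(a_K^*=j)\ge(1-\frac1{8r})\lambda_j\sqrt{(j+r-1)/(m+r)}$. Let $\epsilon\to0$ and use $2\lambda_j(j+r-1)=1-2\lambda_j$ to get
\[
\Un_K\ge\Big(1-\frac1{8r}\Big)\sum_{j=1}^m\frac{(1-\lambda_j)\sqrt{1-2\lambda_j}}{\sqrt{2(m+r)}}.
\]
Each numerator is at least $1-3\lambda_j\ge1-\frac3{2r}$. Also $m/\sqrt{m+r}\ge(r^2-1)/(r+1)=r-1$. Therefore
\[
\Un_K\ge\frac r{\sqrt2}\Big(1-\frac1{8r}\Big)\Big(1-\frac3{2r}\Big)\Big(1-\frac1r\Big)\ge\frac r{\sqrt2}-\frac{21}{8\sqrt2}\ge\sqrt{K/2}-2.\qedhere
\]
\end{proof}

\section{B. Proof of the Overestimation Bounds and the Best Number of Candidates}
\subsection{B.1 Upper Bound}
We first put all estimates on a common scale. Define
\[
D(x,u)=\sum_{j=1}^N\big[P(A_j>x)+uP(A_j=x)\big]\in[0,N].
\]
Let the \emph{depths} $\alpha_i$ and $\beta_i$ be the values of $D$ at $A_i$ and $B_i$, with their tags as $u$. The depths are independent, and $\alpha_i,\beta_i$ have a common distribution function $G_i$. The map $D/N$ is the randomized probability integral transform, taken from the upper tail, of the uniform mixture of the $N$ laws. It sends this mixture to the uniform law on $[0,1]$, so
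\begin{equation}\label{e:depth}
\sum_iG_i(z)=z\qquad(0\le z\le N).
\end{equation}
In particular, each $G_i$ is continuous, and the $2N$ depths are almost surely distinct. A higher ranked estimate never has a larger depth. Thus, almost surely, $\M_K$ indexes the $K$ smallest $\beta_i$, and $a_K^*$ minimizes $\alpha_i$ over $\M_K$.

\begin{lemma}\label{l:overlap}
For $0<y\le z\le N$, we have $\displaystyle\sum_iG_i(y)G_i(z)\ge\frac{y^2}{N-z+y}$.
\end{lemma}

\begin{proof}
If $0\le a\le b\le1$ and $b>0$, then $a/b\le a+1-b$, because $b(a+1-b)-a=(b-a)(1-b)$. By Eq.~\eqref{e:depth} and the Cauchy--Schwarz inequality,
\[
y^2\le\sum_iG_i(y)G_i(z)\cdot\sum_{i:G_i(z)>0}\frac{G_i(y)}{G_i(z)}\le(y+N-z)\sum_iG_i(y)G_i(z).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:select}
Let $I$ be a random index and $F$ an event. Suppose that $F\cap\{I=i\}\subseteq R_i$ for each $i$, where the event $R_i$ is independent of $B_i$. Then
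\[
\E[(B_I-\mu^*)_+\ind_F]\le\Big(P(F)\sum_iP(R_i)\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We have $(B_I-\mu^*)_+^2\ind_F\le\sum_i(B_i-\mu_i)^2\ind_{R_i}$, and the right side has expectation at most $\sum_iP(R_i)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{property}\label{p:over}
For real $k\in(0,K]$, let $n_k=\#\{j:\beta_j\le k\}$. Then
\begin{align*}
\E[(B_{a_K^*}-\mu^*)_+]\le{}&\sqrt e\Big(1+\tfrac12\sqrt{\pi(N-k)}\Big)^{1/2}+\sqrt e\min\Big\{\sqrt N,\frac Nk\Big\}e^{-k^2/N}\\
&+\big((N-K+1)P(n_k>K)\big)^{1/2}.
\end{align*}
\end{property}

\begin{proof}
Put $I=a_K^*$. We apply Lemma~\ref{l:select} to the three events
\[
F_1=\{n_k\le K,\ \alpha_I\le k\},\qquad F_2=\{n_k\le K,\ \alpha_I>k\},\qquad F_3=\{n_k>K\}.
\]
Let $H_i$ be the event that no $j\ne i$ has both $\beta_j\le k$ and $\alpha_j<\alpha_i$. It does not involve $B_i$. If $n_k\le K$, every $j$ with $\beta_j\le k$ is a candidate, so $I=i$ implies $H_i$. By independence,
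\[
P(H_i\mid\alpha_i=z)=\prod_{j\ne i}\big(1-G_j(k)G_j(z)\big)\le\exp\Big(1-\sum_jG_j(k)G_j(z)\Big).
\]
The last bound does not depend on $i$. By Eq.~\eqref{e:depth}, for any interval $\Lambda\subseteq[0,N]$,
\begin{equation}\label{e:sum}
\sum_iP(H_i,\ \alpha_i\in\Lambda)\le e\int_\Lambda\exp\Big(-\sum_jG_j(k)G_j(z)\Big)\,dz.
\end{equation}

For $F_1$, take $R_i=H_i\cap\{\alpha_i\le k\}$. Put $b=N-k$, and let $\xi$ be a standard exponential variable. The inequality $z^2/(b+z)\le\xi$ implies $z\le\xi+\sqrt{b\xi}$. By Lemma~\ref{l:overlap}, the integral in Eq.~\eqref{e:sum} over $[0,k]$ is therefore at most
\[
\int_0^\infty e^{-z^2/(b+z)}dz=\int_0^\infty P\Big(\xi\ge\frac{z^2}{b+z}\Big)dz\le\E\big[\xi+\sqrt{b\xi}\big]=1+\tfrac12\sqrt{\pi b}.
\]
With $P(F_1)\le1$, this gives the first term.

For $F_2$, take $R_i=H_i\cap\{\alpha_i>k\}$, and put $\ell=k^2/N$. For $z\ge k$, Lemma~\ref{l:overlap} gives
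\[
\sum_jG_j(k)G_j(z)\ge\frac{k^2}{N-(z-k)}\ge\ell\Big(1+\frac{z-k}N\Big).
\]
So the integral over $(k,N]$ is at most $e^{-\ell}\min\{N,N/\ell\}$. On $F_2$, no $j$ has both depths at most $k$, since such a $j$ would be a candidate with $\alpha_j<\alpha_I$. Hence $P(F_2)\le\prod_j(1-G_j(k)^2)\le e^{-\ell}$. This gives the second term.

For $F_3$, note that $A_I$ ranks above $K-1$ other $A$-estimates. Let $R_i$ be the event that $A_i$ is among the $N-K+1$ highest $A$-estimates. Then $\sum_iP(R_i)=N-K+1$, which gives the third term.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:over}]
It suffices to bound $V_K=\E[(B_{a_K^*}-\mu^*)_+]$. Lemma~\ref{l:select} with sure events gives $V_K\le\sqrt N$. This settles $K\le\sqrt N$, where $\Psi\ge\sqrt N/e$. Since $\Psi\ge1$, it also settles bounded $N$. Let $N$ be large, and put $K_0=\lceil\sqrt{N\ln N}\rceil$.

The variable $n_k$ is a sum of independent Bernoulli variables with mean $k$. For any such sum $X$ with mean $\nu$, the Chernoff bounds give $P(X\ge\nu+t)\le e^{-t^2/(2(\nu+t))}$ and $P(X\le\nu/2)\le e^{-\nu/8}$.

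If $\sqrt N<K\le K_0$, take $k=K-K^{2/3}$. Then $k\ge K/2$ and $k^2/N\ge K^2/N-2K^{5/3}/N\ge K^2/N-1$. Also $P(n_k>K)\le e^{-K^{1/3}/2}\le e^{-N^{1/6}/2}$. Since $N-K\ge N/4$, each term in Property~\ref{p:over} is $\lesssim\Psi(N,K)$.

If $K_0<K\le3N/4$, Eq.~\eqref{e:mono} and the previous case give $V_K\le V_{K_0}\lesssim N^{1/4}\lesssim(N-K)^{1/4}$.

If $K>3N/4$, put $d=N-K$ and take $k=N-2d\ge N/2$. The sum $N-n_k$ has mean $2d$, so $P(n_k>K)=P(N-n_k<d)\le e^{-d/4}$. The first term in Property~\ref{p:over} is $\lesssim d^{1/4}$, and the other two are bounded by absolute constants.
\end{proof}

\subsection{B.2 Lower Bound}
\begin{proof}[Proof of the lower bound in Theorem~\ref{t:over}]
We give one example for each term of $\Psi$.

\emph{First term.} Put $d=N-K$ and $\lambda=1/(2\sqrt d)\le\frac12$. Let $K$ actions be the constant 0, and let the other $d$ have the law of $(\Poi(\lambda)-\lambda)/\sqrt\lambda$. All means are 0. Every candidate has $B_i\ge0$, and $C\ge0$, so $\hat\mu_K^*\ge0$. An estimate of a nonconstant action is negative if its count is 0, and is at least $h=1/(2\sqrt\lambda)=d^{1/4}/\sqrt2$ otherwise.

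Suppose that some action $j$ has positive counts in both sets. Then $C\ge h$. If $j\notin\M_K$, then $B_{a_K^*}\ge B_j\ge h$. If $j\in\M_K$, then $A_{a_K^*}>0$, so $a_K^*$ is a nonconstant candidate and again $B_{a_K^*}\ge h$. Since $1-e^{-\lambda}\ge3\lambda/4$, such a $j$ exists with probability at least $1-e^{-9/64}$. Hence
\begin{equation}\label{e:first}
\Ov_K\ge\frac{1-e^{-9/64}}{\sqrt2}(N-K)^{1/4}.
\end{equation}

\emph{Second term.} If $N$ is bounded or $K>\sqrt{N\ln N}$, the second term of $\Psi$ is bounded and Eq.~\eqref{e:first} suffices. So let $N$ be large and $K\le\sqrt{N\ln N}$. Put
\[
L=\frac{K^2}N,\quad m=\Big\lfloor\frac N{2+L}\Big\rfloor,\quad n=N-m,\quad p=\frac Kn\le\frac13,\quad\rho=-\ln(1-p)\le\frac12.
\]
Take $m$ \emph{heavy} actions with the law of $\sqrt m\,\Poi(1/m)$, and $n$ \emph{light} actions with the law of $\delta(\Poi(\rho)-\frac12)$, where $0<\delta\le1$. The variances are at most 1, $\mu^*=1/\sqrt m\le1$, and $\hat\mu_K^*\ge-\delta/2$. Consider the following events.
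\begin{enumerate}
\item At least $K$ light actions have positive $B$-counts. The probability is at least $\frac12$, since a binomial law with an integer mean has this mean as its median \citep{kaas}.
\item The $K$ light actions with the highest $B$-estimates all have $A$-count 0. Given the $B$-estimates and their tags, the probability is $(1-p)^K$.
\item Some heavy action has a positive $A$-count, and some heavy action has a positive $B$-count. The probability is $(1-e^{-1})^2$.
\end{enumerate}
These events are independent. Moreover, with probability tending to 1 as $\delta\to0$, all light $B$-estimates are below $\sqrt m$.

Suppose that all of this occurs. Then every candidate has a positive $B$-estimate, and the top candidate is heavy. Every light candidate has a negative $A$-estimate, whereas heavy estimates are nonnegative. So $a_K^*$ is heavy and $B_{a_K^*}\ge\sqrt m$. The heavy action with a positive $A$-count gives $C\ge\sqrt m/2$. Letting $\delta\to0$, we obtain
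\[
\Ov_K+1\ge\tfrac14(1-e^{-1})^2\sqrt m\,(1-p)^K.
\]
Now $Kp\le L(2+L)/(1+L)\le L+1$ and $Kp^2\le4K^3/N^2\le1$. Thus $(1-p)^K\ge e^{-Kp-Kp^2}\ge e^{-L-2}$. Also $m\ge\frac16\min\{N,N/L\}$. Finally, $\Ov_K+1\lesssim\Ov_K$ by Eq.~\eqref{e:first}. Hence $\min\{\sqrt N,N/K\}e^{-L}\lesssim\Ov_K$.
\end{proof}

\subsection{B.3 The Best Fixed Number}
\begin{proof}[Proof of Theorem~\ref{t:best}]
The worst-case absolute bias is $b_K=\max\{\Un_K,\Ov_K\}$. Put $s=(N\ln N)^{1/4}$. For fixed real $x$ and large $N$, let
\[
K(x)=\Big\lceil\sqrt{N\big(\tfrac14\ln N-\tfrac34\ln\ln N+x\big)}\,\Big\rceil.
\]
Rounding changes $K(x)^2/N$ by $o(1)$, and $K(x)\sim\frac12\sqrt{N\ln N}$. Theorem~\ref{t:under} and direct substitution give
\[
\Un_{K(x)}\sim s/2,\qquad\Psi(N,K(x))\sim2e^{-x}s.
\]
Fix $x>0$ with $2c_2e^{-x}<\frac12<2c_1e^{x}$. By Theorem~\ref{t:over}, $b_{K(x)}=\Un_{K(x)}$ for large $N$.

If $K\le K(-x)$, then Eq.~\eqref{e:mono} and Theorem~\ref{t:over} give $b_K\ge\Ov_{K(-x)}>b_{K(x)}$ for large $N$. If $K\ge K(x+1)$, Theorem~\ref{t:under} gives
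\[
b_K-b_{K(x)}\ge\sqrt{K(x+1)/2}-\sqrt{K(x)/2}-\tfrac72.
\]
This is positive for large $N$, because the difference of the square roots has order $N^{1/4}(\ln N)^{-3/4}$. So every minimizer lies between $K(-x)$ and $K(x+1)$, which is the second claim. The first follows from $\sqrt{K(-x)/2}-2\le b_{K^*}\le\Un_{K(x)}$, since both ends are asymptotic to $s/2$.
\end{proof}

\section{C. Proof for a Common Error Distribution}
\begin{proof}[Proof of Theorem~\ref{t:common}]
The middle inequality in Eq.~\eqref{e:common} holds by definition.

\emph{First inequality.} The case $K=N$ is an identity, so let $K<N$. Let $S$ be the random set in the proof of Property~\ref{p:under}, and put $i=a(S)$ and $t=\max_{j\notin S}B_j$. Let $B'$ be an independent copy of $B=(B_1,\dots,B_N)$.

Condition on $S$, on $(B_j)_{j\notin S}$ and on all $A$-estimates. In this paragraph and the next, probabilities are conditional. The variables $(B_j)_{j\in S}$ are independent, $B_1$ has its original law, and each other $B_j$ has its original law conditioned to exceed $t$. Fix $x\in\mathbb R$ and define
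\[
f(b)=\ind\Big\{b_i>x\ \text{ and }\ \max_{j\in S}\{\omega A_j+(1-\omega)b_j\}>x\Big\}.
\]
This function is nondecreasing in each coordinate. Conditioning independent coordinates to exceed $t$ can therefore only raise its expectation. We claim that $P(\hat\mu_K^*>x)\ge\E[f(B')]$.

Suppose $x<t$. At least $K$ of the $B_j$ are at least $t$, so $B_{a_K^*}>x$. Also, $f(B)=1$ implies $C>x$. Thus $P(\hat\mu_K^*>x)\ge\E[f(B)]\ge\E[f(B')]$. Now suppose $x\ge t$. Then $f(b)=0$ unless $b_i>t$, so we may assume $P(B_i'>t)>0$. On $\{B_1>t\}$ we have $\M_K=S$ and $a_K^*=i$. Hence
\begin{align*}
P(\hat\mu_K^*>x)&\ge P(B_1'>t)\,\E[f(B')\mid B_j'>t\text{ for all }j\in S]\\
&\ge P(B_1'>t)\,\E[f(B')\mid B_i'>t]
=\frac{P(B_1'>t)}{P(B_i'>t)}\,\E[f(B')].
\end{align*}
The ratio is at least 1, since $\mu_1\ge\mu_i$ and the errors have the same law. This proves the claim.

After removing the conditioning, the claim says that $\hat\mu_K^*$ stochastically dominates the clipped double estimator on $S$ computed from $(A,B')$. The set $S\in\mathcal S_K$ is independent of $(A,B')$, and the first inequality follows.

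\emph{Equality of the suprema.} The first inequality gives one direction. For the other, fix the means on a set $S$ of $K$ actions, and send the other means to $-\infty$ while keeping the errors fixed. Then $\hat\mu_K^*\to\hat\mu_{CDE}^*(S)$ almost surely. The expectations converge by dominated convergence, because $\min_{j\in S}\min\{A_j,B_j\}\le\hat\mu_K^*\le\mu^*+W_{(1)}$.

\emph{Last inequality.} Put $I=a_K^*$, so that $B_I\le\mu^*+W_I$. Fix $x$, and let $J=\{j:W_j>x\}$ and $r=|J|$. Suppose $0<r<K$. Among the indices outside $J$, let $J_B$ be the $K-r$ with the largest $B_j$, and let $J_W$ be the $K-r$ with the largest $W_j$. The set $\M_K$ has at least $K-r$ indices outside $J$, so it contains $J_B$. Thus $I\in J$ implies $\max_JA_j>\max_{J_B}A_j$.

If $j\in J_B\setminus J_W$ and $l\in J_W\setminus J_B$, then $B_j>B_l$ and $W_j<W_l$, so $\mu_j>\mu_l$. Given $W$, the variable $\max_{J_B}A_j$ therefore stochastically dominates $\max_{J_W}A_j$, and both are independent of $\max_JA_j$. Hence
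\[
P(I\in J\mid W)\le P\big(\max_JA_j>\max_{J_W}A_j\mid W\big).
\]
The $W_j$ are exchangeable and independent of $A$. So, given $r$, $A$ and the $K$-element set $J\cup J_W$, the set $J$ is a uniform $r$-element subset of $J\cup J_W$. It contains the maximizer of $A$ over $J\cup J_W$ with probability $r/K$. Including the trivial cases $r=0$ and $r\ge K$, we get
\[
P(W_I>x)\le\E\big[\min\{r/K,1\}\big]=\frac1K\sum_{j=1}^KP(W_{(j)}>x).
\]
This holds for all $x$, so $\E[W_I]\le\frac1K\sum_{j\le K}\E[W_{(j)}]$. If all means are equal, $I$ is uniform on $\M_K$ given $B$, and equality holds.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{e:gauss}]
For standard Gaussian errors and $\theta>0$, Jensen's inequality gives
\[
\exp\Big(\frac\theta K\sum_{j\le K}\E[W_{(j)}]\Big)\le\frac1K\sum_{j=1}^N\E[e^{\theta W_j}]=\frac NKe^{\theta^2/2}.
\]
Optimizing over $\theta$ and using Theorem~\ref{t:common} gives the upper bound. The same calculation bounds the expected maximum of $K$ errors by $\sqrt{2\ln K}$, so Property~\ref{p:under} gives the lower bound.
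\end{proof}

\section{D. Proof for the Adaptive Number of Candidates}
\begin{proof}[Proof of Theorem~\ref{t:adapt}]
\emph{Bias of the rule.} We use the depths of Appendix~B. The rule stops at the depth $\tau=\min_i\max\{\alpha_i,\beta_i\}$. Let $I$ attain this minimum. Then $\M_{\hat K}=\{j:\beta_j\le\tau\}$ contains $I$, and every other candidate $j$ has $\alpha_j>\tau\ge\alpha_I$. So $a_{\hat K}^*=I$. The index $I$ maximizes $\min\{A_i,B_i\}$, and Eq.~\eqref{e:clip} gives
\[
\min\{A_1,B_1\}\le\max_i\min\{A_i,B_i\}\le\hat\mu_{\hat K}^*\le B_I.
\]
The left end has expectation $\mu^*-\frac12\E|A_1-B_1|\ge\mu^*-1/\sqrt2$.

For the right end, let $R_i$ be the event that no $j\ne i$ has $\max\{\alpha_j,\beta_j\}<\alpha_i$. It contains $\{I=i\}$ and is independent of $B_i$. By Lemma~\ref{l:overlap} with $y=z$ and by Eq.~\eqref{e:depth},
\[
\sum_iP(R_i)=\sum_i\int_0^N\prod_{j\ne i}\big(1-G_j(z)^2\big)\,dG_i(z)\le e\int_0^Ne^{-z^2/N}dz\le\frac{e\sqrt{\pi N}}2.
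\]
Since $e\sqrt\pi/2<1.6^2$, Lemma~\ref{l:select} yields $\E[B_I]-\mu^*\le1.6N^{1/4}$.

\emph{Converse.} We use the standard method of two priors with matching moments; see, for example, \citet{cai}. Put $h=N^{1/4}/\sqrt2$. Each estimate of action $i$ equals $h$ with probability $p_i$, and 0 otherwise. Define
\[
\pi_1=\Big(1-\frac1N\Big)\delta_{1/\sqrt N}+\frac1N\delta_1,
\]
where $\delta_x$ is the point mass at $x$. Its first two moments satisfy $m_1\ge1/\sqrt N$ and $m_2\le2/N$. Put $q=m_2/m_1\le\min\{1,2/\sqrt N\}$ and $\eta=m_1^2/m_2\le1$. The prior $\pi_0=(1-\eta)\delta_0+\eta\delta_q$ has the same first two moments. On the support of either prior, $h^2p(1-p)\le1$, so all resulting instances belong to $\mathcal P$.

Draw $p_1,\dots,p_N$ independently from $\pi_0$, or independently from $\pi_1$. Given $p_i$, the probability of each value of $(A_i,B_i)$ is a polynomial of degree two in $p_i$. The data thus have the same law in both cases, and $T$ has the same expectation. Under $\pi_0$, we always have $\mu^*\le2h/\sqrt N$. Under $\pi_1$, we have $\mu^*\ge0$ always and $\mu^*=h$ with probability at least $1-e^{-1}$. Therefore
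\[
\sup_{\mathcal P}\big|\E[T]-\mu^*\big|\ge\frac h2\Big(1-e^{-1}-\frac2{\sqrt N}\Big)\ge0.2N^{1/4}-1.\qedhere
\]
\end{proof}

\end{document}
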